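# Measurements vs. Bits from One Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sarvotham, Baron, and Baraniuk showed that reconstructing an i.i.d. signal of finite power to normalized squared error $\mathcal E$, from linear measurements in white Gaussian noise, takes at least $2R(\mathcal E)/\log(1+\mathrm{SNR})$ measurements per signal entry. Here $R$ is the rate-distortion function of the source. We derive this bound directly from the definition of $R$ as an infimum of mutual information. We write down one random variable $W$, check that its mean is $1$, and take expectations in $\ln W\le W-1$. The proof needs no separation theorem, capacity formula, data processing inequality, chain rule, or convexity of $R$. It covers every measurement matrix, every decoder, and every signal length.**

## I. Introduction

Let $\mathbf X$ be a real signal with $n$ i.i.d. entries of finite power. A compressed sensing (CS) system [1, 2] records $m$ linear combinations of these entries, and a decoder estimates $\mathbf X$ from them. For measurements corrupted by white Gaussian noise, Sarvotham, Baron, and Baraniuk [3] proved that the normalized squared error $\mathcal E$ satisfies

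$$\frac mn\ \ge\ \frac{2R(\mathcal E)}{\log(1+\mathrm{SNR})}$$

as $n\to\infty$. Their proof starts from the log-determinant formula for the capacity of a vector Gaussian channel and bounds it by Hadamard's inequality. It then quotes the converse part of the source-channel separation theorem [4, 5]. Wu and Verdú [6] also obtain this limit from the separation theorem, and Aeron, Saligrama, and Zhao [7] derive related bounds from an extension of Fano's inequality.

The simplest earlier proof known to us is the textbook form of Shannon's converse [8, 9]. It rests on four lemmas: convexity of $R$, superadditivity of mutual information for independent inputs, the data processing inequality, and the bound on mutual information across a Gaussian channel.

This paper gives a proof that uses none of the four. It consists of two exact expectations and one use of $\ln t\le t-1$.

Two earlier ideas lie behind it. Kostina and Verdú [10] prove source-channel converses by replacing the channel output with an auxiliary output independent of the source. They then apply Csiszár's optimality condition [11] for the rate-distortion problem. Schieler and Cuff [12], following Pradhan [13], compare a good source code with a model that runs backward from the reconstruction through a memoryless channel. They use the classical converse inequalities to show that the two are close. Our observation is that the backward channel can be taken from the given system itself, averaged over coordinates. The comparison can then be computed exactly, and it proves the converse with no optimality condition. The ingredients are classical, and we claim only this way of combining them.

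Section II fixes the model, and Section III contains the proof. Section IV treats two examples, Section V compares the proof with its predecessors, and Section VI concludes.

## II. Set up

### A. Notation and preliminaries

Vectors are in boldface, $\log$ has base two, and $\|\cdot\|$ is the Euclidean norm. The $\mathcal N(0,tI_m)$ density is

$$\gamma_t(\mathbf y)=(2\pi t)^{-m/2}e^{-\|\mathbf y\|^2/(2t)}.$$

For real random variables $U\sim\mu$ and $V$, let $f(u|v)$ be the conditional density of $U$ given $V=v$, taken *with respect to $\mu$*. In the discrete case this is $P(U=u\mid V=v)/P(U=u)$. The mutual information is, by definition,

$$I(U;V)=E[\log f(U|V)],$$

or $+\infty$ if no such density exists. The negative part of $\log f(U|V)$ is integrable because $t\log t$ is bounded below.

### B. Measurement and reconstruction

The entries of $\mathbf X\in\mathbb R^n$ are i.i.d. with an arbitrary law $\mu$ of power $\sigma^2=E[X_1^2]\in(0,\infty)$. For a matrix $\mathbf\Phi\in\mathbb R^{m\times n}$, the measurements are

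$$\mathbf Y=\mathbf{\Phi X}+\mathbf Z,$$

where $\mathbf Z\sim\mathcal N(0,I_m)$ is independent of $\mathbf X$. Thus $(\mathbf X,\mathbf Y)$ has the law

$$\gamma_1(\mathbf y-\mathbf{\Phi x})\,\mu(dx_1)\cdots\mu(dx_n)\,d\mathbf y. \tag{1}$$

A decoder is any measurable map $\mathbf y\mapsto\widehat{\mathbf x}(\mathbf y)\in\mathbb R^n$. Its output is $\widehat{\mathbf X}=\widehat{\mathbf x}(\mathbf Y)$.

### C. Measurement and reconstruction quality

As in [3], the measurement rate, signal-to-noise ratio, and normalized error are

$$\delta=\frac mn,\qquad \mathrm{SNR}=\frac{E\|\mathbf{\Phi X}\|^2}{m},\qquad \mathcal E=\frac{E\|\mathbf X-\widehat{\mathbf X}\|^2}{n\sigma^2}.$$

The rate-distortion function has its standard definition [5], with distortion normalized in the same way as $\mathcal E$:

$$R(D)=\inf\big\{I(U;V):\ U\sim\mu,\ \ E[(U-V)^2]\le D\sigma^2\big\}. \tag{2}$$

## III. Lower bound on reconstruction error

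### A. Approach

Since $R(\mathcal E)$ is an infimum, we need only one scalar pair $(U,V)$ with distortion $\mathcal E$ and small mutual information. We take a randomly chosen signal entry and its estimate.

Now imagine running the system backward. Feed the decoder pure Gaussian noise with the same power as $\mathbf Y$. Then draw each signal entry independently from its estimate, using the law of $U$ given $V$. The variable $W$ below is the likelihood ratio of this experiment to the real one. This picture explains the choice of $W$, but the proof does not depend on it.

### B. Main result

*Theorem 1 ([3, Theorem 1], for every signal length):* In the model of Section II, for all $m,n\ge1$, every matrix $\mathbf\Phi$ with $\mathrm{SNR}>0$, and every decoder,

$$\delta\ \ge\ \frac{2R(\mathcal E)}{\log(1+\mathrm{SNR})}.$$

### C. Proof of Theorem 1

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of $(\mathbf X,\mathbf Z)$, and put $(U,V)=(X_J,\widehat X_J)$. Then $U\sim\mu$ and $E[(U-V)^2]=\mathcal E\sigma^2$, so $R(\mathcal E)\le I(U;V)$ by (2).

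By (1) and Bayes' rule, $U$ has a positive conditional density with respect to $\mu$ given $(J,\mathbf Y)$. Since $V$ is a function of $(J,\mathbf Y)$, averaging this density gives the conditional density $f(u|v)$ of $U$ given $V$. Define

$$W=\frac{\gamma_{1+\mathrm{SNR}}(\mathbf Y)}{\gamma_1(\mathbf Z)}\prod_{i=1}^n f(X_i|\widehat X_i).$$

*1) The mean of $W$:* Integrate against (1). The noise density cancels. For fixed $\mathbf y$, the integral over $\mathbf x$ factors into $n$ integrals of probability densities, so Tonelli's theorem gives

$$E[W]=\int\gamma_{1+\mathrm{SNR}}(\mathbf y)\prod_{i=1}^n\underbrace{\int f\big(x_i|\widehat x_i(\mathbf y)\big)\,\mu(dx_i)}_{=1}\ d\mathbf y=1. \tag{3}$$

*2) The mean of $\log W$:* We have $E\|\mathbf Y\|^2=m(1+\mathrm{SNR})$ and $E\|\mathbf Z\|^2=m$. The two Gaussian exponents therefore both have mean $-m/2$ and cancel, leaving only the normalizing constants. Also, $\sum_iE[\log f(X_i|\widehat X_i)]=nE[\log f(U|V)]$ because $J$ is uniform. Hence

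$$E[\log W]=nI(U;V)-\frac m2\log(1+\mathrm{SNR}). \tag{4}$$

Since $\ln W\le W-1$, equation (3) gives $E[\log W]\le0$. By (4),

$$nR(\mathcal E)\le nI(U;V)\le\frac m2\log(1+\mathrm{SNR}).\qquad\square$$

*Remark (targets reached only in the limit):* Theorem 1 holds for each $n$, and hence as $n\to\infty$. It also implies

$$\liminf_{n\to\infty}\delta_n\ge\frac{2R(D)}{\log(1+\mathrm{SNR})}$$

for systems of fixed SNR that satisfy only $\limsup\mathcal E_n\le D$, where $D>0$.

To see this, fix $\epsilon>0$ and an integer $r>1/(D\cdot\mathrm{SNR})$. Append $\lceil\epsilon n\rceil$ new source entries, measure each $r$ times with gain $\sqrt{\mathrm{SNR}}/\sigma$, and estimate it by the rescaled average. The SNR is unchanged, and the new entries have normalized error $1/(r\cdot\mathrm{SNR})<D$. For large $n$ the enlarged system thus has error at most $D$ and rate at most $\delta_n+r\epsilon+o(1)$. Apply Theorem 1, note that $R$ is nonincreasing by (2), and let $\epsilon\to0$.

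## IV. Examples

First take the classical case of uncoded Gaussian transmission [14]:

$$\mu=\mathcal N(0,1),\qquad \mathbf\Phi=\sqrt{\mathrm{SNR}}\,I_n,\qquad \widehat{\mathbf X}=\frac{\sqrt{\mathrm{SNR}}}{1+\mathrm{SNR}}\,\mathbf Y.$$

Bayes' rule gives $\prod_if(X_i|\widehat X_i)=\gamma_1(\mathbf Z)/\gamma_{1+\mathrm{SNR}}(\mathbf Y)$, so $W=1$ and the backward experiment coincides with the real one. Here $\delta=1$ and $\mathcal E=1/(1+\mathrm{SNR})$. This source has $R(D)=\frac12\log(1/D)$ for $0<D\le1$ [8], so Theorem 1 holds with equality.

Next, as in [3, Section IV], consider a signal with exactly $k$ unit spikes, where $0<k<n$, and let their positions be uniformly random. The entries have the law $\mu=\mathrm{Bernoulli}(k/n)$. They are dependent, so Theorem 1 does not apply as stated. However, the proof needs their independence only in (3).

The law of $\mathbf X$ is the product law conditioned on having $k$ spikes. That event has probability at least $1/(n+1)$, since $k$ is the most likely of the $n+1$ possible counts. The law of $\mathbf X$ is therefore at most $n+1$ times the product law, and (3) becomes $E[W]\le n+1$. Applying $\ln t\le t-1$ to $W/(n+1)$ gives, for $\mathrm{SNR}>0$,

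$$m\ \ge\ \frac{2\,[\,nR(\mathcal E)-\log(n+1)\,]}{\log(1+\mathrm{SNR})},$$

where $R$ is the rate-distortion function of $\mu$. Corrections of this kind for dependent entries go back to Wyner and Ziv [15].

## V. Comparison with earlier proofs

### A. The classical chain

Written out, the textbook argument [8, 9] is

$$nR(\mathcal E)\overset{(a)}{\le}\sum_{i=1}^nI(X_i;\widehat X_i)\overset{(b)}{\le}I(\mathbf X;\widehat{\mathbf X})\overset{(c)}{\le}I(\mathbf X;\mathbf Y)\overset{(d)}{\le}\frac m2\log(1+\mathrm{SNR}).$$

The display is short because each step quotes a lemma that has its own proof.

| Step | Lemma quoted | Its usual proof | What Section III uses instead |
|---|---|---|---|
| (a) | Convexity of $R$ | Mixing test channels, and convexity of mutual information | One $f$ serves every coordinate |
| (b) | Superadditivity | Chain rule, and conditioning reduces entropy | A product integral factors |
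| (c) | Data processing | Chain rule, and nonnegativity of conditional information | Fixing $\mathbf y$ fixes $\widehat{\mathbf x}(\mathbf y)$ |
| (d) | Gaussian channel bound | Entropy decomposition, and the maximum entropy theorem | Two second moments |

Introducing a random index into this chain, as in [12, (24)–(30)], changes the form of (a) but leaves an information inequality to be proved there. Moreover, a sparse source typically has both an atom and a continuous part, so the chain rules are needed for general alphabets.

The quantity $-E[\log W]$ is the entire gap between $nI(U;V)$ and the right end of the chain. The classical proof divides this gap into four parts and shows that each is nonnegative. Equation (3) shows at once that the total is nonnegative. No entropy, conditional information, or mutual information between vectors has to be defined.

### B. Converses by change of measure

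The cancellation in (3) parallels the proof of [10, Theorem 1], which bounds the probability of excess distortion. There the source integral is controlled by an inequality for the tilted information [10, (17)]. That inequality comes from the optimality conditions [11] for a minimizer of (2), and it involves the derivative of $R$. In (3) the source integral equals $1$ simply because $f(\cdot|v)$ is a probability density. We need no minimizer, Lagrange multiplier, or regularity of $R$.

## VI. Conclusions

For i.i.d. sources of finite power measured in white Gaussian noise, the bound of [3] follows from the two expectations (3) and (4) and the inequality $\ln t\le t-1$. The argument holds at every signal length and treats discrete, continuous, and mixed sources alike. It does not use linearity, so $\mathbf{\Phi X}$ may be replaced by any measurable function of $\mathbf X$ into $\mathbb R^m$ with finite, nonzero power.
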